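# Incremental and Deep: Provable Exploration with One Langevin Step per Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an agent explore deeply if it keeps one estimate of the Q function and changes it by one gradient step at a time? Dwaracherla and Van Roy (2020) posed this question and gave experimental evidence that adding Gaussian noise to the step is enough. Known regret bounds for Langevin exploration in Markov decision processes (MDPs) do not cover such an agent, because they let the chain mix before every episode. We prove that mixing is unnecessary. In every tabular MDP with $S$ states, $A$ actions, horizon $H$ and a fixed initial distribution, one noisy gradient step per episode gives regret $\tilde O(H^7S^2A\sqrt K)$ over $K$ episodes. The agent uses no bonus, visit counter, ensemble or preconditioner. If each step reads only one replayed episode, the regret is $\tilde O(H^7S^2A\,K^{3/4})$. The same algorithm has regret $\tilde O(d^{7/4}\sqrt K)$ in $d$-dimensional linear contextual bandits with i.i.d. contexts, without any eigenvalue condition.

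## 1 Introduction

A reinforcement learning (RL) agent must sometimes take a long sequence of unrewarding actions before it learns anything useful. This ability is called deep exploration. Dithering rules such as $\epsilon$-greedy lack it, and can need a number of episodes exponential in the horizon (Osband et al., 2019).

The standard provably efficient methods represent uncertainty explicitly. Optimistic algorithms turn visit counts into bonuses (Azar et al., 2017; Jin et al., 2018). Randomized algorithms turn them into noise variances or learning rates, sometimes with an ensemble of estimates (Russo, 2019; Tiapkin et al., 2023). A deep Q-network has none of this machinery. It holds a parameter vector and takes gradient steps on replayed data.

Langevin Monte Carlo (LMC) brings the two closer. On a least-squares loss, gradient descent with isotropic noise produces a Gaussian iterate whose variance is largest where data are scarce. Xu et al. (2022) used this fact for contextual bandits, and Ishfaq et al. (2024a) used it for MDPs in their algorithm LMC-LSVI. Both analyses take $\tilde\Theta(\kappa_k)$ steps before episode $k$, where $\kappa_k$ is the condition number of the design matrix. As long as some direction is unexplored, $\kappa_k$ can grow linearly in $k$. In effect, the agent solves its regression problem again for every episode.

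Dwaracherla and Van Roy (2020) asked whether an *incremental* algorithm that tracks a *single point estimate* can explore deeply. Their Langevin DQN takes one noisy step per update and succeeds in experiments. To our knowledge, no guarantee has been proved for it, even in tabular MDPs.

There are two obstacles. First, the estimate at each stage lags behind the estimate at the next stage, so the greedy actions need not form a consistent plan. Second, noise in rarely visited coordinates persists for a nearly constant fraction of the run, during which it influences the data.

**Main contributions.** We answer the question affirmatively for tabular MDPs. We study One-Step LMC, the finite-horizon form of Langevin DQN in which the current estimate is its own target.

- With one full gradient per episode, its regret is $\tilde O(H^7S^2A\sqrt K)$. The dependence on $K$ is optimal up to logarithms.
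- With a minibatch of $b\le K$ replayed episodes, its regret is $\tilde O(H^7S^2A\,K^{3/4}b^{-1/4})$. At $b=1$, the work per episode does not grow with the data.
- With linear features and $H=1$, its regret is $\tilde O(d^{7/4}\sqrt K)$.

We start from the Gaussian description of LMC iterates in Ishfaq et al. (2024a), and apply it to all stages jointly. The main new observation is that isotropic noise moves every coordinate at the same speed, however uncertain that coordinate is. The error caused by lag at a state-action pair is therefore governed by the data at *that* pair, even when the pairs that follow it are unexplored.

## 2 Preliminary

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_\Lambda^2=v^\top\Lambda v$. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants, and $\tilde O$ hides logarithms. Products, powers and inequalities of tables are entrywise.

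An episodic MDP has $S$ states, $A$ actions, horizon $H$, unknown transitions $P_h$ and unknown deterministic rewards in $[0,1]$. Every episode starts at $x_1$. A random initial state with a fixed law is covered by adding a dummy first stage.

We write $z=(h,x,a)$. For a table $Q$, let
$$V_h(x)=\max_aQ(h,x,a),\qquad V_{H+1}=0,\qquad PV(z)=\sum_{x'}P_h(x'\mid x,a)V_{h+1}(x').$$
Policies are deterministic. A policy $\pi$ has values $Q^\pi$ and $V^\pi$, and $\pi^*$ is optimal. We abbreviate $V_1(x_1)$ to $V_1$. An agent that follows $\pi^k$ in episode $k$ has
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big).$$

**Langevin Monte Carlo.** An LMC step on a loss $L$, with step size $\eta$ and temperature $\sigma^2$, is
$$w\leftarrow w-\eta\nabla L(w)+\xi,\qquad \xi\sim\mathcal N(0,2\sigma^2\eta I).$$

## 3 One-Step Langevin Monte Carlo for Reinforcement Learning

Let $Q(w;\cdot)$ be a parametrized Q function. Put $Q^k=Q(w_k;\cdot)$, with greedy value $V^k$. Episode $j$ visits the triples $z_h^j=(h,x_h^j,a_h^j)$ and receives rewards $r_h^j$. After episode $k$, draw a multiset $I_k$ of $b$ independent uniform indices from $[k]$, and define
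$$L_k(w)=\frac{k}{2b}\sum_{j\in I_k}\sum_{h=1}^H\big[Q(w;z_h^j)-r_h^j-V^k_{h+1}(x^j_{h+1})\big]^2+\frac\lambda2\|w\|^2 .$$
The choice $b=\infty$ denotes the full gradient, in which $\frac kb\sum_{j\in I_k}$ is replaced by $\sum_{j\le k}$.

> **Algorithm 1 (One-Step LMC).**
> Input: learning rate $\alpha\le1/2$, weight decay $\lambda\ge1$, noise scale $\sigma$, batch size $b$. Set $w_1=0$.
> For $k=1,\dots,K$:
> 1. Play one episode with the greedy policy $\pi^k$ of $Q^k$, and store it.
> 2. Set $\eta_k=\alpha/(k+\lambda)$. Draw $I_k$ and $\xi_k\sim\mathcal N(0,2\sigma^2\eta_kI)$.
> 3. Set $w_{k+1}=w_k-\eta_k\nabla L_k(w_k)+\xi_k$.

Let $\mathcal F_k$ be the history to the end of episode $k$, before $I_k$ and $\xi_k$ are drawn.

Until Section 5, the parameter $w$ is the table $Q$ itself. Let $n_k(z)$ count the visits to $z$ in the first $k$ episodes. Put $m_k=n_k+\lambda$, and let $\hat P_k$ be the empirical transitions. These objects appear only in the analysis. The update becomes
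$$Q^{k+1}=(1-\eta_km_k)Q^k+\eta_kn_k\,(r+\hat P_kV^k)+\zeta_k+\xi_k,\tag{1}$$
where $\zeta_k$ is the centered minibatch error.

Fix a policy $\pi$ and restrict tables to the $SH$ triples $(h,x,\pi_h(x))$. Let $z_1=(1,x_1,\pi_1(x_1))$. Let $P^\pi$ be the transition matrix on these triples, with zero rows at stage $H$. Define
$$B_k=I-\eta_k\,\mathrm{diag}(m_k)+\eta_k\,\mathrm{diag}(n_k)P^\pi,\qquad W_k^\pi=\sum_{i\ge0}(P^\pi)^i\,m_k^{-1/2}.$$
The matrix $B_k$ is nonnegative, and its row sums are at most $1-\eta_k\lambda$. The number $W_k(\pi):=W_k^\pi(z_1)$ is the expected sum of $m_k^{-1/2}$ along a trajectory of $\pi$. It measures the statistical uncertainty about $\pi$.

The next result describes the noise that (1) would accumulate if the data stopped growing and the maximum were replaced by $\pi$. Put $\iota=10\log(2SAHK)$.

**Proposition 3.1.** *Fix $\pi$ and $j\le K$. Let $G^j=0$ and $G^{k+1}=B_jG^k+\xi_k$. Given $\mathcal F_j$, the vector $G^k$ is centered Gaussian with covariance*
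$$2\sigma^2\sum_{s=0}^{k-j-1}\eta_{k-1-s}\,B_j^s(B_j^s)^\top .$$
*Its standard deviations satisfy $\mathrm{sd}(G^k(z))\le\sqrt2\,\sigma W_j^\pi(z)$. If $k-j\ge1/(\eta_j\lambda)$ and $\eta_k\ge\eta_j/2$, then also*
$$\mathrm{sd}(G^k(z_1))\ge\frac{\sigma\,W_j(\pi)}{4\iota\sqrt{SH^3}} .$$

Noise from the last stage passes through $H$ averaging recursions on its way to the first. The lower bound shows that the initial value still reflects the uncertainty of the whole policy, up to a polynomial factor.

## 4 Theoretical Analysis

**Theorem 4.1.** *Let $b\in\{1,2,\dots,\infty\}$, and let $C_0$ be a sufficiently large absolute constant. Set*
$$\alpha=\tfrac12\min\{1,\sqrt{b/K}\},\qquad \lambda=\lceil C_0H^5S^2\iota^4/\alpha\rceil,\qquad\sigma=24H^{5/2}\iota\sqrt{S\lambda}.$$
*In every tabular MDP, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\lesssim H^7S^2A\,\iota^{7/2}\max\big\{\sqrt K,\;K^{3/4}b^{-1/4}\big\}.$$

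Even with $b=1$, polynomially many episodes therefore suffice to make the average regret small. This is the sense in which the algorithm explores deeply.

The minimax lower bound is $\Omega(\sqrt{H^3SAK})$ (Domingues et al., 2021). The full-gradient rate is thus optimal in $K$ up to logarithms. Our powers of $H$, $S$ and $A$ are much larger than those of count-based methods, and we do not claim that the minibatch exponent is tight. Table 1 compares the resources used.

**Table 1.** Guarantees in tabular MDPs, omitting logarithms and polynomials in $H,S,A$.

| Algorithm | Regret | Uncertainty representation | Update per episode |
|---|---|---|---|
| UCB Q-learning (Jin et al., 2018) | $\sqrt K$ | counts | incremental |
| RLSVI (Russo, 2019) | $\sqrt K$ | counts | exact solve |
| RandQL (Tiapkin et al., 2023) | $\sqrt K$ | counts, ensemble | incremental |
| LMC-LSVI (Ishfaq et al., 2024a) | $\sqrt K$ | none | up to $k$ full gradients |
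| Langevin DQN (Dwaracherla and Van Roy, 2020) | no bound | none | minibatch steps |
| **Algorithm 1, $b=\infty$** | $\sqrt K$ | none | one full gradient |
| **Algorithm 1, $b=1$** | $K^{3/4}$ | none | one replayed episode |

The proof does not show that every episode receives a fresh optimistic sample. It shows that a constant fraction of episodes are optimistic, and that what they teach is retained. This argument needs the task to stay the same, and the requirement is real.

**Proposition 4.2.** *Take $H=1$, $S=A=2$, $b=\infty$ and the parameters of Theorem 4.1, with $K\ge4\lambda$. If the initial state may change once, at a predetermined time, then on some instance the expected regret is at least $cK/\iota^4$.*

## 5 Linear Features with One-Step LMC Exploration

The phenomenon also occurs when parameters are shared between actions. Let $H=1$, and draw the context $x$ independently in each round from an unknown law. Action $a$ has reward $\langle\phi(x,a),\theta\rangle$ plus conditionally 1-sub-Gaussian noise, where $\|\phi\|\le1$, $\|\theta\|\le1$ and $\theta\in\mathbb R^d$. The action set is finite but may be arbitrarily large. Take $Q(w;x,a)=\langle\phi(x,a),w\rangle$, and average values over the context.

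**Theorem 5.1.** *Put $\iota=10\log(2dK)$. With $b=\infty$, $\alpha=1/2$, $\lambda=\lceil C_0d^{3/2}\iota^{7/2}\rceil$ and $\sigma=18\iota\sqrt\lambda$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\lesssim d^{7/4}\iota^{15/4}\sqrt K .$$

The bound is a factor $d^{1/4}$ above that of Xu et al. (2022), who also allow changing contexts. In exchange, it needs one step per round in place of $\tilde\Theta(\kappa_k)$.

## 6 Conclusion and Future Work

A single estimate, moved by one noisy gradient step per episode, explores every tabular MDP with polynomial sample complexity. With full gradients it attains the $\sqrt K$ rate. The main remaining case is linear function approximation with $H>1$. Our lag estimate uses the fact that a tabular gradient step does not expand the supremum norm, and this fails for general features. The best exponent for constant batch size is also open.

## A Related Work

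**Langevin sampling for exploration.** Mazumdar et al. (2020) use a bounded number of Langevin steps per round in multi-armed bandits. They keep one chain per arm, with a step size set by that arm's count. Ishfaq et al. (2024b) allow faster samplers in MDPs, but their regret bound depends on the sampling error in each episode. Lee et al. (2019) track a growing posterior cheaply when it contracts in all directions. An exploring agent's posterior need not do so.

**Ensembles.** Ensembles are the usual incremental substitute for posterior sampling. In linear bandits, Janz et al. (2026) obtain regret $\tilde O(d^{3/2}\sqrt K)$ with order $d\log K$ models, and show that this method needs order $d$ models. Hwang and Oh (2026) reduce the ensemble size further. Theorem 5.1 uses one model.

**Comparison to Ishfaq et al. (2024a).** We take from that work, and from Xu et al. (2022), the idea of unrolling noisy gradient descent into a Gaussian vector and deriving optimism from its variance. With one step per episode, the data depend on noise that is still present in the iterate. We therefore apply the Gaussian formula only to a copy with frozen data, and bound the difference.

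**Other borrowed tools.** Bounding pessimism by comparison with an optimistic sample follows Agrawal and Goyal (2013), Abeille and Lazaric (2017) and Russo (2019). Counting the periods in which the design changes follows Abbasi-Yadkori et al. (2011). Passing to mean features in Appendix D follows Hanna et al. (2023).

## B Proof of the Regret Bound of One-Step LMC

**Additional notation.** If $K<4\lambda$, then $HK\le2H\sqrt{\lambda K}$ and Theorem 4.1 is immediate. So assume $K\ge4\lambda$. Put
$$U=100H^{7/2}\sqrt S\,\iota^{3/2},\qquad \varepsilon=2U\sqrt{\iota/(\alpha K)},\qquad\tau=\lceil\sqrt{K/\alpha}\,\rceil .$$
For large $C_0$, these definitions give
$$Ue^{-\iota}\le\varepsilon\le \frac U2,\qquad 4H\sigma\sqrt\iota\le U\sqrt\lambda,\qquad 3U\sqrt{\frac{S\iota}{\alpha}}\le H\sqrt\lambda,\qquad \frac1{\eta_k\tau}\le2\tau. \tag{2}$$

Define the accumulated minibatch error, and the Gaussian noise accumulated since time $j$, by
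$$Y^1=0,\qquad Y^{k+1}=(1-\eta_km_k)Y^k+\zeta_k,$$
$$N^{j,j}=0,\qquad N^{j,k+1}=(1-\eta_km_k)N^{j,k}+\xi_k .$$
Let $\bar Q^k=Q^k-Y^k$, with greedy value $\bar V^k$. By (1),
$$\bar Q^{k+1}=(1-\eta_km_k)\bar Q^k+\eta_kn_k(r+\hat P_kV^k)+\xi_k. \tag{3}$$

To measure recent change in the data, set $\rho_k=1$ for $k\le(H+1)\tau$. For larger $k$, set
$$\rho_k=\frac{H^2\tau}{k}+\sum_z\min\Big\{1,\ \frac{m_k(z)}{m_{k-(H+1)\tau}(z)}-1\Big\}.$$
Using $\min\{1,u\}\le2\log(1+u)$ and telescoping,
$$\sum_{k\le K}\rho_k\lesssim H^2SA\,\tau\iota. \tag{4}$$

### B.1 Supporting Lemmas

**Lemma B.1 (Good event).** *There is an event $\mathcal E$ of probability at least $1-1/(2K)$ on which, for all $z$ and $j\le k\le K$:*

- *(a) $|Q^k(z)|\le U/2$;*
- *(b) $|Y^k(z)|\le\varepsilon$;*
- *(c) $\|\hat P_k(\cdot\mid z)-P(\cdot\mid z)\|_1\le2\sqrt{S\iota/n_k(z)}$ whenever $n_k(z)\ge1$;*
- *(d) $|\xi_j(z)+\dots+\xi_k(z)|\le2\sigma\sqrt{\eta_j(k-j+1)\iota}$;*
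- *(e) $|N^{j,k}(z)|\le2\sigma\sqrt{\iota/m_j(z)}$.*

On $\mathcal E$ we have $|\bar Q^k|\le U$ and $|V^k-\bar V^k|\le\varepsilon$.

**Lemma B.2 (Error bound).** *On $\mathcal E$, for all $k\le K$,*
$$|Q^k-r-PV^k|\lesssim U\sqrt{\frac{\lambda}{m_k}}+\frac{U\iota\tau}{m_k}+U\rho_k+H\varepsilon .$$

**Lemma B.3 (Retention).** *On $\mathcal E$, for every policy $\pi$ and all $j\ge\lambda$ and $2j\le k\le K$,*
$$V_1^k\ge V_1^\pi-U\sqrt\lambda\,W_j(\pi)-3\varepsilon .$$

**Lemma B.4 (Optimism).** *There is an event $\mathcal E'\subseteq\mathcal E$ of probability at least $1-1/K$ with the following property. For every integer $j\in[\lambda,K/2]$, at least $j/2000$ episodes $i\in[j,2j)$ satisfy $V_1^i\ge V_1^*-3\varepsilon$.*

### B.2 Regret Analysis

*Proof of Theorem 4.1.* Let $\mu_k(z)$ be the probability that $\pi^k$ visits $z$. Define
$$\Gamma_k=\sum_z\mu_k(z)\Big[U\sqrt{\frac\lambda{m_{k-1}(z)}}+\frac{U\iota\tau}{m_{k-1}(z)}\Big]+HU\rho_k+H^2\varepsilon .$$
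Work on $\mathcal E'$, and split the regret of episode $k$ as
$$V_1^*-V_1^{\pi^k}=\underbrace{V_1^k-V_1^{\pi^k}}_{\text{(i)}}+\underbrace{V_1^*-V_1^k}_{\text{(ii)}} .$$

**Bounding term (i).** Since $\pi^k$ is greedy, this term equals $\sum_z\mu_k(z)(Q^k-r-PV^k)(z)$. By Lemma B.2, it is at most $C\Gamma_k$.

**Bounding term (ii).** Let $k\ge4\lambda$ and $j=\lfloor k/4\rfloor$. Take any episode $i\in[j,2j)$ supplied by Lemma B.4. Apply Lemma B.3 with time $i$ and policy $\pi^i$, and then the bound on term (i) at episode $i$:
$$V_1^k\ge V_1^{\pi^i}-C\Gamma_i\ge V_1^i-C'\Gamma_i\ge V_1^*-C''\Gamma_i .$$
Averaging over these $i$ gives
$$V_1^*-V_1^k\lesssim \frac1j\sum_{i=j}^{2j-1}\Gamma_i.$$
A given $i$ appears for $O(i)$ values of $k$, each time with weight $O(1/i)$. Hence, on $\mathcal E'$,
$$\mathrm{Regret}(K)\le4\lambda H+C\sum_{k\le K}\Gamma_k .$$

**Summing over episodes.** Both $\pi^k$ and $m_{k-1}$ are determined before episode $k$. In expectation, $\mu_k$ can therefore be replaced by the visits actually made. These satisfy
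$$\sum_{k,h}m_{k-1}(z_h^k)^{-1/2}\le2H\sqrt{SAK},\qquad\sum_{k,h}m_{k-1}(z_h^k)^{-1}\le HSA\,\iota .$$
Together with (4), this gives
$$\mathbb E\sum_k\Gamma_k\lesssim UH\sqrt{\lambda SAK}+UHSA\,\tau\iota^2+UH^3SA\,\tau\iota+H^2K\varepsilon\lesssim H^7S^2A\,\iota^{7/2}\sqrt{K/\alpha}.$$
The term $4\lambda H\le2H\sqrt{\lambda K}$ obeys the same bound. The complement of $\mathcal E'$ contributes at most $H$. Substituting the value of $\alpha$ finishes the proof. ∎

## C Proof of Supporting Lemmas

### C.1 Proof of Proposition 3.1

Drop the subscript $j$ from $B,\eta,n,m,W$. Unrolling gives $G^k=\sum_sB^s\xi_{k-1-s}$. These noise vectors are independent of $\mathcal F_j$, which proves the Gaussian formula.

**Upper bound.** Put $q=\eta m(z)$. Then
$$G^k(z)=\sum_s(1-q)^s\xi_{k-1-s}(z)+\sum_s(1-q)^s\eta\,n(z)\,P^\pi G^{k-1-s}(z).$$
The first sum has variance at most $2\sigma^2\eta/q=2\sigma^2/m(z)$. The weights in the second sum add up to at most one. The triangle inequality in $L^2$ and backward induction over stages give $\mathrm{sd}(G^k(z))\le\sqrt2\sigma W^\pi(z)$.

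**Lower bound.** Let $p_s$ be the row of $B^s$ indexed by $z_1$. By Cauchy–Schwarz,
$$\mathrm{Var}\,G^k(z_1)\ge\frac{\sigma^2\eta}{SH}\sum_{s<k-j}\|p_s\|_1^2 .$$

We interpret $\|p_s\|_1$ as a survival probability. Draw a trajectory $z_1,\dots,z_H$ of $\pi$, and place a walker at $z_1$. At $z_h$, the walker stays with probability $1-\eta m(z_h)$, advances with probability $\eta n(z_h)$, and dies with probability $\eta\lambda$. Advancing from $z_H$ also kills it. Then $\|p_s\|_1$ is the probability that it survives $s$ steps.

Let $m_*=\min_hm(z_h)$. Until the walker passes a minimizing stage, the chance in each step that it dies or passes that stage is at most $\eta m_*$. Hence
$$\|p_s\|_1\ge\mathbb E(1-\eta m_*)^s .$$

The range $[\lambda,K+\lambda]$ of $m_*$ is covered by at most $\iota$ dyadic intervals, and $W(\pi)\le H\,\mathbb E m_*^{-1/2}$. So for some $y\ge\lambda$, the probability $p=\Pr(y\le m_*<2y)$ satisfies
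$$p/\sqrt y\ge W(\pi)/(H\iota).$$
For every integer $0\le s\le1/(4\eta y)$, Bernoulli's inequality gives $\|p_s\|_1\ge p/2$. There are at least $1/(4\eta y)$ such integers, all smaller than $k-j$. Therefore
$$\mathrm{Var}\,G^k(z_1)\ge\frac{\sigma^2p^2}{16SHy}\ge\frac{\sigma^2W(\pi)^2}{16SH^3\iota^2}.\qquad∎$$

### C.2 Proof of Lemma B.1

**(a)** Given the minibatch, coordinate $z$ at stage $h$ is updated as
$$Q^{k+1}(z)=(1-\hat q_k)Q^k(z)+(\hat q_k-\eta_k\lambda)y_k+\xi_k(z).$$
Here $\hat q_k\in[\eta_k\lambda,\alpha]$, and the average sampled target satisfies $|y_k|\le1+\|V_{h+1}^k\|_\infty$.

Apply Lemma F.1 with rates $\hat q_k$ and $v=\sigma^2/\lambda$. The accumulated noise is at most $2\sigma\sqrt{\iota/\lambda}$. The rest of $Q^k(z)$ is a combination of past targets with nonnegative weights of total at most one. Backward induction gives
$$|Q^k|\le H\big(1+2\sigma\sqrt{\iota/\lambda}\big)\le U/2.$$

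**(b)** There is nothing to prove if $b=\infty$. Otherwise, replace $\zeta_k$ by $\zeta_k\mathbf 1\{\|Q^k\|_\infty\le U/2\}$, which changes nothing under (a). Given $\mathcal F_k$, each coordinate is a sum of $b$ independent centered terms. Note that $\alpha/b\le1/(4\alpha K)$. So each term is bounded by $4U\alpha/b\le U/(\alpha K)$, and the total variance is at most
$$\frac{4U^2\eta_k^2k\,n_k}{b}\le v\,\eta_km_k,\qquad v:=\frac{U^2}{\alpha K}.$$
We have $\sqrt{\iota/v}\cdot U/(\alpha K)\le1$. The inequality $e^u\le1+u+u^2$ on $[-1,1]$ therefore verifies the hypothesis of Lemma F.1. That lemma gives $|Y^k|\le2\sqrt{v\iota}=\varepsilon$.

**(c)–(e)** Part (c) is Lemma F.4, applied to the first $n$ transitions from $z$ for each $n\le K$. Part (d) is a Gaussian tail bound. Part (e) is Lemma F.1, started at time $j$ with $v=\sigma^2/m_j(z)$.

The total failure probability is at most $15SAHK^3e^{-\iota}\le1/(2K)$. ∎

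### C.3 Proof of Lemma B.2

The left side is at most $2U$, so we may assume $\rho_k<1$. Let $n,m,\eta,\hat P$ denote the values at time $k_0=k-(H+1)\tau$. Then $m_k\le2m$. Put
$$q=\eta m,\qquad\mathcal TV=\frac nm\,(r+\hat PV).$$
The map $\mathcal T$ does not expand the supremum norm.

**Step 1: freezing the coefficients.** For $k_0\le i<k$, rewrite (3) as
$$\bar Q^{i+1}=(1-q)\bar Q^i+q\,(\mathcal T\bar V^i+f^i)+\xi_i. \tag{5}$$
The drift in (3) is $\eta_i[n_i(r+\hat P_iV^i)-m_i\bar Q^i]$. Each visit after $k_0$ changes the bracket by at most $2U$. With the data frozen at $k_0$, the bracket is at most $2Um$ in absolute value. Hence
$$|f^i|\le\varepsilon+2U\,\frac{m_k-m}{m}+2U\Big(1-\frac{\eta_i}{\eta}\Big).$$
Let $f_h$ be the maximum of $|f^i(z)|$ over these times and over stage $h$. Since $1-\eta_i/\eta\le(H+1)\tau/k$,
$$\sum_hf_h\le H\varepsilon+4U\rho_k. \tag{6}$$
The whole drift is at most $4Uq$ in absolute value.

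Call $z$ *fast* if $q(z)\tau\ge\iota$, and *slow* otherwise. For $k_0+\tau\le i\le k$, unrolling (5) gives
$$\bar Q^i=(1-q)^\tau\bar Q^{i-\tau}+\sum_{u=0}^{\tau-1}(1-q)^u\big[q\,(\mathcal T\bar V^{i-1-u}+f^{i-1-u})+\xi_{i-1-u}\big]. \tag{7}$$
At a fast coordinate, $(1-q)^\tau U\le\varepsilon$.

**Step 2: a speed limit shared by all coordinates.** For $s\in[\tau]$, define
$$\omega_h(s)=\max\big\{|\bar Q^i(z)-\bar Q^{i-s}(z)|:\ z\text{ at stage }h,\ \ k-h\tau\le i-s,\ \ i\le k\big\},$$
and set $\omega_{H+1}=0$. By (d), any sum of $s$ consecutive noise terms from time $k_0$ on has absolute value at most $\Delta(s):=2\sigma\sqrt{\eta s\iota}$.

In $s$ steps, a slow coordinate moves by at most
$$4Uqs+\Delta(s)\le4U\iota s/\tau+\Delta(s).$$

For a fast coordinate, subtract (7) at time $i-s$ from (7) at time $i$. The initial terms contribute at most $2\varepsilon$. The targets contribute at most $\omega_{h+1}(s)+2f_h$. With $\Xi_t=\xi_{t-s}+\dots+\xi_{t-1}$, the noise contributes
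$$\sum_{u=0}^{\tau-1}(1-q)^u(\Xi_{i-u}-\Xi_{i-u-1}).$$
This equals $\Xi_i$ minus a convex combination of $\Xi_{i-1},\dots,\Xi_{i-\tau}$. Its absolute value is thus at most $2\Delta(s)$.

Combining the two cases,
$$\omega_h(s)\le\max\{\omega_{h+1}(s),\,4U\iota s/\tau\}+2\Delta(s)+2f_h+2\varepsilon .$$
The coefficient of $\omega_{h+1}$ is one, so errors only add across stages. By (6),
$$\omega_h(s)\le\omega(s):=\frac{4U\iota s}{\tau}+4H\sigma\sqrt{\eta s\iota}+8U\rho_k+4H\varepsilon .$$

**Step 3: the lag.** At a slow coordinate, (2) gives $U<U\iota/(q\tau)\le2U\iota\tau/m$, and the claim follows.

At a fast coordinate, let $T\ge1$ be geometric with mean $1/q$. At $i=k$, the noise in (7) is the average over $T$ of the sum of the last $\min\{T,\tau\}$ noise terms. Subtract $\mathcal T\bar V^k$ from (7). Since $\omega$ and $\Delta$ are increasing and concave,
$$|\bar Q^k-\mathcal T\bar V^k|\le3\varepsilon+f_h+\mathbb E\,\omega(T)+\mathbb E\,\Delta(T)\le3\varepsilon+f_h+\omega(1/q)+\Delta(1/q).$$
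Now $\eta/q=1/m$. By (2) and (6), the right side is at most a constant times
$$U\sqrt{\lambda/m}+U\iota\tau/m+U\rho_k+H\varepsilon .$$
By (c) and $\lambda\ge S\iota$, we also have
$$|\mathcal T\bar V^k-r-P\bar V^k|\le2U\lambda/m+2U\sqrt{S\iota/m}\le4U\sqrt{\lambda/m}.$$
Removing the bars costs $2\varepsilon$, and $m\ge m_k/2$. ∎

### C.4 Proof of Lemma B.3

We first derive an inequality that is also used for optimism. By (b), (c), (2) and $n_k\le K$,
$$n_k\,|\hat P_kV^k-P\bar V^k|\le U\sqrt{S\iota n_k}+n_k\varepsilon\le3U\sqrt{S\iota n_k/\alpha}\le H\sqrt{\lambda m_k}.$$
Also $\lambda Q^\pi\le H\sqrt{\lambda m_k}$.

Let $D^k=\bar Q^k-Q^\pi$ on the triples of $\pi$, so that $\|D^k\|_\infty\le2U$. The maximum over actions is at least the value at the action of $\pi$. Subtracting the Bellman equation of $\pi$ from (3) therefore gives, for $k\ge j$,
$$D^{k+1}\ge B_kD^k+\xi_k-\eta_km_k\cdot2H\sqrt{\lambda/m_j}. \tag{8}$$

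Put $X^k=D^k-N^{j,k}$ and $\nu=2\sigma\sqrt{\iota/m_j}$. By (8) and (e),
$$X^{k+1}\ge B_kX^k-\eta_km_k\big(P^\pi\nu+2H\sqrt{\lambda/m_j}\big).$$
For $j\ge\lambda$, we have $\sum_{i=j}^{2j-1}\eta_i\lambda\ge\alpha\lambda/3\ge\iota$. So for $k\ge2j$, Lemma F.2 and (e) yield
$$D^k(z_1)\ge-\big(2\sigma\sqrt\iota+2H\sqrt\lambda\big)W_j(\pi)-2Ue^{-\iota}\ge-U\sqrt\lambda\,W_j(\pi)-2\varepsilon .$$
Finally, $V_1^k\ge\bar Q^k(z_1)-\varepsilon$. ∎

### C.5 Proof of Lemma B.4

Take $\pi=\pi^*$ and $\gamma=1/(24H^{5/2}\sqrt S\,\iota^{3/2})$, so that $\gamma\sigma\sqrt\iota=\sqrt\lambda$. Fix $j$, and form the $M$ blocks of Lemma F.3.

**Most blocks are quiet.** Call the block $[k_0,k_0+2\ell)$ *quiet* if $m_{k_0+2\ell}\le(1+\gamma)m_{k_0}$ on all triples of $\pi^*$. Every other block multiplies one of these $SH$ numbers by more than $1+\gamma$. Hence at most $2SH\iota/\gamma$ blocks are not quiet.

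We have $M\ge C_0H^5S^2\iota^3/24$. For large $C_0$, it follows that $2SH\iota/\gamma\le M/100$, that $M\ge200\iota$, and that $1/M\le\gamma$.

**The frozen chain is often high.** Start the process $G$ of Proposition 3.1 at $k_0$. Write $m,W^\pi,W$ for $m_{k_0},W_{k_0}^\pi,W_{k_0}(\pi)$. For $k$ in the second half of the block, the proposition gives $\mathrm{sd}(G^k(z_1))\ge6H\sqrt\lambda\,W$. So the event
$$E_k=\{G^k(z_1)\ge6H\sqrt\lambda\,W\}$$
has probability at least $0.15$ given $\mathcal F_{k_0}$. By Lemma F.3, with probability at least $1-e^{-\iota}$, at least $j/2000$ of these events occur in quiet blocks.

The upper bound in the proposition gives $|G^k(z)|\le2\sigma\sqrt\iota\,W^\pi(z)$, except with probability $2e^{-\iota}$ for each $(k,z)$. Let $\mathcal E'$ be the intersection of $\mathcal E$ with both conclusions, over all $j$. The additional failure probability is at most $3SHK^2e^{-\iota}\le1/(2K)$.

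**The true chain follows it.** In a quiet block, both $|\eta_km_k-\eta_{k_0}m_{k_0}|$ and $|\eta_kn_k-\eta_{k_0}n_{k_0}|$ are at most $\gamma\eta_km_k$. Since $P^\pi W^\pi\le W^\pi$,
$$|(B_k-B_{k_0})G^k|\le\gamma\eta_km_k\big(|G^k|+P^\pi|G^k|\big)\le\eta_km_k\cdot4\sqrt\lambda\,W^\pi .$$
By (8), the difference $X^k=D^k-G^k$ satisfies
$$X^{k+1}\ge B_kX^k-\eta_km_kg,\qquad g=4\sqrt\lambda\,W^\pi+2H\sqrt{\lambda/m}.$$
Moreover, $\sum_i(P^\pi)^ig\le6H\sqrt\lambda\,W^\pi$. In the second half of the block, Lemma F.2 gives
$$D^k(z_1)\ge G^k(z_1)-6H\sqrt\lambda\,W-2\varepsilon .$$
On $E_k$, this implies $V_1^k\ge V_1^*-3\varepsilon$. ∎

## D Proof of Theorem 5.1

We may again assume $K\ge4\lambda$. Let $\phi_k$ be the feature played in round $k$, and let $\nu_k$ be the reward noise. Define
$$\Lambda_k=\lambda I+\sum_{i\le k}\phi_i\phi_i^\top,\qquad\psi_k=\sum_{i\le k}\phi_i\nu_i-\lambda\theta,\qquad e_k=w_k-\theta .$$
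The update is $e_{k+1}=(I-\eta_k\Lambda_k)e_k+\eta_k\psi_k+\xi_k$. By Lemma F.5, $\mathbb E\|\psi_k\|^2_{\Lambda_k^{-1}}\le4\lambda$. With probability at least $1-e^{-\iota}$, we also have $\|\psi_k\|_{\Lambda_k^{-1}}\le2\sqrt\lambda$ for all $k\le K$.

Let $u_k$ and $u^*$ be the features of $\pi^k$ and $\pi^*$, averaged over the context. Put $V^k=\langle u_k,w_k\rangle$ and $V^*=\langle u^*,\theta\rangle$. Greediness gives $V^k\ge\langle u,w_k\rangle$ for the mean feature $u$ of any policy.

**Error bound.** Since $\eta_k\Lambda_k\preceq I$, expanding the square gives
$$\|(I-\eta_k\Lambda_k)e_k+\eta_k\psi_k\|^2\le\|e_k\|^2-\eta_k\|e_k\|^2_{\Lambda_k}+\eta_k\|\psi_k\|^2_{\Lambda_k^{-1}} .$$
The Gaussian noise adds $2\sigma^2d\eta_k$ in expectation. Put $c_k=\|e_k\|_{\Lambda_k}$ and $a_k=\|u_k\|_{\Lambda_{k-1}^{-1}}$. Telescope, using $\sum_k\eta_k\le\iota$ and $\eta_K\ge1/(4K)$, to obtain the first bound below. The second follows from Jensen's inequality and Lemma F.5.
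$$\mathbb E\sum_kc_k^2\lesssim K\sigma^2d\iota,\qquad \mathbb E\sum_ka_k^2\le2d\iota. \tag{9}$$

**Optimism.** Put $\gamma=1/(36\sqrt d\,\iota^{3/2})$, and use the blocks of Lemma F.3. A block is now quiet if $\Lambda_{k_0+2\ell}\preceq(1+\gamma)\Lambda_{k_0}$. Every other block multiplies the determinant by more than $1+\gamma$. So there are at most $2d\iota/\gamma\le M/100$ other blocks. As before, $M\ge200\iota$ and $1/M\le\gamma$.

Freeze $\Lambda=\Lambda_{k_0}$ and $\eta=\eta_{k_0}$, and put $B=I-\eta\Lambda$. Let $G_{k_0}=0$ and $G_{k+1}=BG_k+\xi_k$. Given $\mathcal F_{k_0}$, this process is Gaussian. Summing the geometric series gives $\mathrm{Cov}(G_k)\preceq2\sigma^2\Lambda^{-1}$ throughout the block. In its second half, it also gives $\mathrm{Cov}(G_k)\succeq\sigma^2\Lambda^{-1}/4$. There the event
$$E_k=\{\langle u^*,G_k\rangle\ge9\iota\sqrt\lambda\,\|u^*\|_{\Lambda^{-1}}\}$$
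has conditional probability at least $0.15$.

With probability at least $1-1/K$, the following hold simultaneously for all $j$, blocks and rounds:

- the conclusion of Lemma F.3;
- the bound $\|\psi_k\|_{\Lambda_k^{-1}}\le2\sqrt\lambda$;
- $\|G_k\|_\Lambda\le2\sigma\sqrt{d\iota}=\sqrt\lambda/\gamma$;
- $\|\xi_k\|\le2\sigma\sqrt{\eta_kd\iota}$.

Work on this event. The triangle inequality in the update gives the crude bound $R:=\|e_{k_0}\|_\Lambda\le40K^{3/2}\sqrt d\,\iota^{3/2}$.

In a quiet block, $-\gamma\eta\Lambda\preceq\eta_k\Lambda_k-\eta\Lambda\preceq\gamma\eta\Lambda$. Hence $X_k=e_k-G_k$ satisfies $X_{k+1}=BX_k+\eta\Lambda f_k$, where
$$\|f_k\|_\Lambda\le3\sqrt\lambda+\gamma\|e_k\|_\Lambda\le4\sqrt\lambda+\gamma\|X_k\|_\Lambda .$$

Let $\varrho=e^{-\eta\lambda/2}$. The eigenvalues of $\eta\Lambda$ lie in $[\eta\lambda,1/2]$, so
$$\|B^s\|\le\varrho^s,\qquad \|\eta\Lambda B^s\|\le\frac{2\varrho^{s+1}}{s+1}.$$
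Also $\sum_{s<K}2/(s+1)\le\iota$ and $\gamma\iota\le1/2$. Unrolling and induction on $k$ give
$$\|X_k\|_\Lambda\le2\varrho^{k-k_0}R+8\iota\sqrt\lambda .$$
In the second half of the block, $\varrho^{k-k_0}\le e^{-\iota/2}$, so $\|X_k\|_\Lambda\le9\iota\sqrt\lambda$. On $E_k$ we obtain $\langle u^*,e_k\rangle\ge0$, and therefore $V^k\ge V^*$. Thus each interval $[j,2j)$ with $\lambda\le j\le K/2$ contains at least $j/2000$ optimistic rounds.

**Regret.** We have $V^k-\langle u_k,\theta\rangle\le a_kc_k$. If round $i\le k$ is optimistic, then
$$V^k\ge\langle u_i,w_k\rangle=V^i+\langle u_i,e_k-e_i\rangle\ge V^*-a_i(c_i+c_k).$$
For $k\ge4\lambda$, average this over the optimistic $i\in[j,2j)$ with $j=\lfloor k/4\rfloor$. Sum over $k$ as in Appendix B.2. Cauchy–Schwarz gives
$$\mathrm{Regret}(K)\lesssim\lambda+\Big(\sum_ka_k^2\Big)^{1/2}\Big(\sum_kc_k^2\Big)^{1/2}.$$
The failure event contributes $O(1)$. By (9), the expected regret is $O(\sigma d\iota\sqrt K)$, as claimed. ∎

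## E Proof of Proposition 4.2

Start in state $x$ for the first $k_0=\lceil K/2\rceil$ episodes, and in state $y$ afterwards. Let $r(y,1)=0$ and $r(y,2)=1$. Put $s=\sigma/\sqrt\lambda$.

Until $y$ appears, its two entries are independent centered Gaussians. Their common variance satisfies $v_2\ge s^2/2$ and
$$v_{k+1}\ge(1-2\eta_k\lambda)v_k+2\eta_k\lambda s^2.$$
Hence $v_{k_0+1}\ge s^2/2$. With constant probability, $Q^{k_0+1}(y,1)\ge0$ and $Q^{k_0+1}(y,2)\le-12s$.

During the next $L=\lfloor K/(4\lambda)\rfloor$ episodes, we have $\sum\eta_k\lambda\le1/4$. The new noise in each entry has total variance at most $s^2/2$. By Kolmogorov's inequality, with probability at least $3/4$, all its partial sums in both entries are at most $2s$ in absolute value. Summation by parts then bounds its contribution to each entry by $4s$.

It follows that $Q^k(y,1)\ge-4s$, while $Q^k(y,2)\le-9s+4s$ as long as action 2 is unplayed. So action 1 is played in all $L$ episodes. Since $\lambda\lesssim\iota^4$, the claim follows. ∎

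## F Auxiliary Lemmas

**Lemma F.1 (Averaging with random rates).** *Let $(\mathcal G_i)$ be a filtration. Let $v>0$ be $\mathcal G_0$-measurable, let $q_i\in[0,1]$ be $\mathcal G_i$-measurable, and let $\chi_i$ be $\mathcal G_{i+1}$-measurable. Suppose that $\mathbb E[e^{t\chi_i}\mid\mathcal G_i]\le e^{t^2vq_i}$ for $t=\pm\sqrt{\iota/v}$. If $X_0=0$ and $X_{i+1}=(1-q_i)X_i+\chi_i$, then*
$$\Pr\Big(\max_{i\le K}|X_i|>2\sqrt{v\iota}\Big)\le4K^2e^{-\iota}.$$

*Proof.* By convexity of the exponential,
$$\mathbb E[e^{tX_{i+1}}\mid\mathcal G_i]\le e^{(1-q_i)tX_i+q_i\iota}\le e^{tX_i}+e^\iota .$$
Thus $\mathbb Ee^{tX_i}\le(i+1)e^\iota$. Apply Markov's inequality at level $e^{2\iota}$, and take a union bound. ∎

**Lemma F.2 (Comparison).** *Let $g\ge0$ and $u=\sum_{i\ge0}(P^\pi)^ig$. If $X^{k+1}\ge B_kX^k-\eta_km_kg$ for $j\le k<l$, then*
$$X^l\ge-u-\|X^j\|_\infty\prod_{k=j}^{l-1}(1-\eta_k\lambda).$$

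*Proof.* Since $u=g+P^\pi u$ and $n_k\le m_k$, we have $B_ku\le u-\eta_km_kg$. Hence $X^{k+1}+u\ge B_k(X^k+u)$. Iterate this inequality, using that $B_k$ is nonnegative with row sums at most $1-\eta_k\lambda$. ∎

**Lemma F.3 (Blocks).** *Let $\lambda\le j\le K/2$, and suppose $\alpha\lambda\ge12\iota$. Put $\ell=\lceil3j\iota/(\alpha\lambda)\rceil$ and $M=\lfloor j/(2\ell)\rfloor$. Place $M$ consecutive blocks $[k_0,k_0+2\ell)$ in $[j,2j)$. Then $M\ge\alpha\lambda/(24\iota)$, and within each block*
$$\ell\eta_k\lambda\ge\iota,\qquad\eta_{k_0}\le(1+1/M)\eta_k .$$
*Suppose also that $M\ge200\iota$, and that each $k$ in the second half of a block has an event $E_k\in\mathcal F_{k_0+2\ell}$ with $\Pr(E_k\mid\mathcal F_{k_0})\ge0.15$. Then, with probability at least $1-e^{-\iota}$, at least $j/2000$ of these events occur outside any set of at most $M/100$ blocks.*

*Proof.* The deterministic claims follow from $\ell\le6j\iota/(\alpha\lambda)$, $\eta_k\ge\alpha/(3j)$ and $2\ell/j\le1/M$.

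Call a block *lucky* if at least $\ell/20$ of its events occur. The fraction that occur has conditional mean at least $0.15$, so each block is lucky with conditional probability at least $0.1$. By the Azuma–Hoeffding inequality, at least $M/20$ blocks are lucky, except with probability $e^{-M/200}$. Removing $M/100$ blocks leaves at least $M/25$ lucky ones. They contain at least $M\ell/500\ge j/2000$ events. ∎

**Lemma F.4 (Weissman et al., 2003).** *The empirical law $\hat p$ of $n$ independent samples from a law $p$ on $S$ points satisfies*
$$\Pr(\|\hat p-p\|_1\ge t)\le2^Se^{-nt^2/2}.$$

**Lemma F.5 (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11).** *In the setting of Appendix D, with $\lambda\ge1$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Big\|\sum_{i\le k}\phi_i\nu_i\Big\|_{\Lambda_k^{-1}}^2\le d\log(1+K/\lambda)+2\log(1/\delta)\quad\text{for all }k\le K .$$
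*Moreover, $\sum_{k\le K}\|\phi_k\|^2_{\Lambda_{k-1}^{-1}}\le2d\log(1+K/\lambda)$ always holds.*
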